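\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{microtype}
\usepackage{xcolor}
\usepackage[colorlinks=true,linkcolor=blue!50!black,citecolor=blue!50!black,urlcolor=blue!50!black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cA}{\mathcal A}
\DeclareMathOperator{\Herm}{Herm}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title[Real $K$-theory and phase retrieval]{Real $K$-theory and the number of vectors needed for phase retrieval in $\C^d$}
\author{Claude}
\date{Autonomous unpublished manuscript}

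\subjclass[2020]{42C15, 94A12, 19L64}


\begin{document}

\begin{abstract}
Let $\alpha$ and $\beta$ be the binary digit sums of $d-1$ and
$\lfloor(d-1)/2\rfloor$. For $\alpha\ge2$ we prove that phase retrieval
in $\C^d$ needs at least $4d-1-2\alpha+\varepsilon$ vectors, where
$\varepsilon=2$ if $\beta\equiv0\pmod4$, $\varepsilon=1$ if
$\beta\equiv3\pmod4$, and $\varepsilon=0$ otherwise. This exceeds the
bound of Heinosaari--Mazzarella--Wolf and Wang--Xu by three when
$\beta\equiv0$, and by two when $d$ is even and $\beta\equiv3$. It is
attained for every odd $d$ with $2\le\alpha\le4$; for example, the
minimum in $\C^{31}$ is $117$. It is also attained in $\C^6$, so Kim's
nineteen vectors are optimal. The proof uses the rank of the
measurements to annihilate an equivariant Euler class in real
$K$-theory.
\end{abstract}

\maketitle

\section{Statement}

Vectors $a_1,\dots,a_m\in\C^d$ \emph{do phase retrieval} when the
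numbers $|\langle a_i,x\rangle|^2=|a_i^*x|^2$ determine each $x\in\C^d$
up to a unimodular factor. Write $m_\C(d)$ for the least possible $m$.
Let $\alpha(k)$ count the ones in the binary expansion of $k$, and put
\[
n=d-1,\qquad \alpha=\alpha(n),\qquad\beta=\alpha(\lfloor n/2\rfloor).
\]
Thus $\beta=\alpha$ for odd $d$ and $\beta=\alpha-1$ for even $d$.

Conca, Edidin, Hering and Vinzant \cite{CEHV} showed that
$m_\C(d)\le4d-4$, with equality when $\alpha=1$. Vinzant \cite{Vinzant}
saved one vector in $\C^4$, and Kim \cite{Kim} saved one in $\C^6$,
leaving $m_\C(6)\in\{18,19\}$. The general lower bound is due to
Heinosaari, Mazzarella and Wolf \cite{HMW} and to Wang and Xu
\cite[Theorem~5.2]{WangXu}:
\begin{equation}\label{eq:old}
m_\C(d)\ge4d-2-2\alpha+
\begin{cases}
1&d\text{ odd},\ \alpha\equiv2\pmod4,\\
2&d\text{ odd},\ \alpha\equiv3\pmod4,\\
0&\text{otherwise.}
\end{cases}
\end{equation}
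It comes from Mayer's nonembedding theorem for $\C P^n$ \cite{Mayer}.
That theorem and its refinements, such as \cite{DM}, make no use of the
fact that each measurement has rank one. Huang and Kim \cite{HK} did use
this fact, and proved $m_\C(4)=11$ with a Pontryagin class on a
hyperplane of $\C P^3$. We obtain a rank-one obstruction in general
dimension.

\begin{theorem}\label{thm:main}
If $\alpha\ge2$, then
\[
m_\C(d)\ge4d-1-2\alpha+\varepsilon,\qquad
\varepsilon=
\begin{cases}
2&\beta\equiv0\pmod4,\\
1&\beta\equiv3\pmod4,\\
0&\beta\equiv1,2\pmod4.
\end{cases}
\]
\end{theorem}

For $\beta\equiv1,2,3,0\pmod4$ the gain over \eqref{eq:old} is $1,1,2,3$
when $d$ is even and $1,0,0,3$ when $d$ is odd. The main point is the
term $\varepsilon$, and its largest value can be sharp. To see this we
check in Appendix~\ref{app:frames} that Milgram's count $4d-3-\alpha$
for Hermitian measurements (\cite{Milgram}; see \cite[Theorem~3]{HMW})
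can be realized by vectors. Comparing the two bounds gives the
following.

\begin{corollary}\label{cor:exact}
If $d$ is odd and $\alpha=4$, then $m_\C(d)=4d-7$. More generally,
$m_\C(d)=4d-3-\alpha$ if $d$ is odd and $\alpha\le4$, or if $d$ is even
and $\alpha=2$; in particular $m_\C(6)=19$. If $d$ is even and
$3\le\alpha\le5$, then $m_\C(d)$ is $4d-4-\alpha$ or $4d-3-\alpha$.
\end{corollary}

So $m_\C(d)$ is known exactly for odd $d\le61$ and to within one for all
$d\le62$; see Table~\ref{tab:values}. We do not decide between the two
values in the last case of the corollary, and we do not prove that
Theorem~\ref{thm:main} is sharp for larger $\alpha$.

\begin{table}[h]
\begin{tabular}{c|cc|ccc}
$d$&$\alpha$&$\beta$&lower bound \eqref{eq:old}&Theorem~\ref{thm:main}&upper bound\\ \hline
6&2&1&18&19&19\\
8&3&2&24&25&26\\
16&4&3&54&56&57\\
31&4&4&114&117&117\\
32&5&4&116&119&120\\
47&4&4&178&181&181
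\end{tabular}
\medskip
\caption{Bounds for $m_\C(d)$ in some small dimensions.}\label{tab:values}
\end{table}

\section{Verification}\label{sec:verification}

A family doing phase retrieval defines a vector bundle on the
Grassmannian of two-planes. From it we build an integer whose $2$-adic
valuation can be computed. A section made from at most five of the
vectors then forces that integer to be too divisible. The use of spinor
characters follows Mayer \cite{Mayer}, and the divisibility argument is
of the kind used by Landweber \cite{Landweber} for spheres with
involutions. The new ingredient is the section of
Proposition~\ref{prop:section}.

Suppose throughout that $\alpha\ge2$ and that Theorem~\ref{thm:main}
fails. Adding vectors if necessary, we have a family doing phase
retrieval with exactly
\begin{equation}\label{eq:m}
m=4d-2-2\alpha+\varepsilon
\end{equation}
members; note that $m\ge5$. The family spans $\C^d$, so we may take
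$a_1,a_2$ independent.

\subsection*{Reduction to vector bundles}
For a Hermitian matrix $Q$ let $\cA(Q)=(a_i^*Qa_i)_{i}\in\R^m$. Then
$\cA(Q)\ne0$ whenever $Q\neq0$ has rank at most two
\cite[Lemma~9]{BCMN}. Indeed, $Q=xx^*-yy^*$ is excluded by phase
retrieval, and $Q=\pm(xx^*+yy^*)$ because the vectors span.

Let $Y$ be the Grassmannian of complex two-planes in $\C^d$. It is
simply connected, of real dimension $D=4n-4$. Let $S$ be the
tautological bundle, and $\Herm(S)$ the real bundle of rank four
consisting of the Hermitian matrices with range in $S$. The map $\cA$
embeds $\Herm(S)$ in $Y\times\R^m$. Let $E$ be the orthogonal
complement, a bundle of rank $m-4$.

Let $\xi_1,\xi_2$ be the Chern roots of $S^*$, and $c_1=\xi_1+\xi_2$.
For an oriented real bundle with Pontryagin roots $y_i$, put
$C=\prod\cosh(y_i/2)$. We have $TY\oplus\End(S)\cong(S^*)^{\oplus d}$.
After $S$ is split, $\Herm(S)$ is the sum of $\R^2$ and a complex line
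bundle with Chern class $\xi_1-\xi_2$. Hence
\begin{equation}\label{eq:classes}
w_2(TY)\equiv dc_1,\qquad w_2(E)\equiv w_2(S)\equiv c_1\pmod 2,\qquad
C(E)=\sech\frac{\xi_1-\xi_2}2 .
\end{equation}

Let $G=\{1,g\}$ be the group of order two. Write $k\sigma$ for $\R^k$
with $g$ acting by $-1$, and $\Sigma_k$ for its unit sphere, so that
$\Sigma_0=\emptyset$. Let $G$ act trivially on $Y$ and $S$, and by $-1$
on the fibres of $E$. Finally let
\[
\Omega=\{S\in Y:\ S\cap\{a_1,a_2\}^\perp=0\}\cong\R^D,
\]
a standard affine chart of $Y$.

\begin{proposition}\label{prop:section}
Let $\delta\in\{0,1\}$, and let $p_0\in\Sigma_{2\delta+1}$ be the last
coordinate vector. Over $Y\times\Sigma_{2\delta+1}$ the bundle
$S^{\oplus\delta}\oplus E$ has an equivariant section $\psi$ whose zeros
all lie in $\Omega\times\{\pm p_0\}$. In particular, $\psi$ has no zeros
over the equator $Y\times\Sigma_{2\delta}$.
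\end{proposition}

\begin{proof}
Write points of the sphere as $p=(z,h)\in\C\times\R$, with $z=0$ if
$\delta=0$. With $\omega=e^{2\pi i/3}$ put
\[
v(p)=\bigl(h,\,-h,\,\re z,\,\re(\omega z),\,\re(\omega^2z),\,0,\dots,0\bigr)\in\R^m .
\]
Let $Q=Q(S,p)\in\Herm(S)$ be the matrix for which $\cA(Q)$ is the
orthogonal projection of $v(p)$ to $\cA(\Herm(S))$. It is continuous in
$(S,p)$ and odd in $p$. The $E$-component of $\psi$ is $v(p)-\cA(Q)$.

If this component vanishes at $p=\pm p_0$, then $a_1^*Qa_1$ and
$a_2^*Qa_2$ are nonzero and of opposite signs. These numbers depend only
on the projections of $a_1,a_2$ to $S$, so the projections are
independent. That is, $S\in\Omega$. This settles the case $\delta=0$.

Let $\delta=1$. For $i=3,4,5$ put $\rho_i(p)=\max(0,v_i(p)-|z|/2)$.
These functions are positive on three disjoint open sectors of angle
$2\pi/3$ in the $z$-plane. Each boundary ray is opposite to the middle
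ray of a sector. So if $z\ne0$, then $z$ or $-z$ lies in a sector. Put
$b(p)=\sum_{i=3}^5\rho_i(p)a_i$. Write $Q=Q_+-Q_-$ for the decomposition
into positive and negative parts, which is continuous in $Q$. The
$S$-component of $\psi$ is
\[
Q_+\,b(p)+Q_-\,b(-p).
\]
It is even in $p$, since replacing $p$ by $-p$ exchanges $Q_+$ and
$Q_-$. Thus $\psi$ is equivariant.

Suppose $\psi(S,p)=0$ with $z\ne0$. Replacing $p$ by $-p$ if necessary,
we have $\rho_i(p)>0$ for exactly one $i$. The ranges of $Q_+$ and $Q_-$
are orthogonal, so $Q_+b(p)=0$, that is, $Q_+a_i=0$. But $\cA(Q)=v(p)$
gives
\[
a_i^*Q_+a_i\ge a_i^*Qa_i=v_i(p)>0 ,
\]
a contradiction. Hence zeros occur only at $p=\pm p_0$, where we have
seen that $S\in\Omega$.
\end{proof}

\subsection*{A divisibility criterion}
We use equivariant real $K$-theory $KO_G$ with compact supports, with
its exact sequences and extension by zero from open sets \cite{Segal}.
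Let $N$ be a multiple of $8$, with $G$ acting trivially on $\R^N$. Bott
periodicity \cite{Atiyah} gives $KO_G(\R^N\times X)\cong KO_G(X)$. A
class $c\in KO_G(\R^N\times j\sigma)$ therefore restricts on
$\R^N\times\{0\}$ to a virtual representation of $G$. Let $\chi(c)\in\Z$
be the trace of $g$ on it. Put
\[
\phi(t)=\#\{1\le i\le t:\ i\equiv0,1,2,4\pmod8\}.
\]
By Adams \cite[Theorem~7.4]{Adams}, if $L$ is the tautological line
bundle on $\R P^t$, then $L-1$ has order $2^{\phi(t)}$ in $KO(\R P^t)$.

\begin{lemma}\label{lem:div}
Let $j,k\ge0$ and $j+k=t+1\ge1$. If $c\in KO_G(\R^N\times j\sigma)$
pulls back to zero on $\R^N\times j\sigma\times\Sigma_k$, then
$2^{\phi(t)+1}$ divides $\chi(c)$.
\end{lemma}

\begin{proof}
By periodicity we may take $N=0$. The unit ball of $k\sigma$ and its
boundary give an exact sequence
\[
KO_G(j\sigma\times k\sigma)\longrightarrow KO_G(j\sigma)\longrightarrow
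KO_G(j\sigma\times\Sigma_k).
\]
So $c$ extends to $(t+1)\sigma$. Its restriction $a+b\sigma$ to the
origin then maps to zero in $KO_G(\Sigma_{t+1})=KO(\R P^t)$, where it
becomes $a+bL$. Hence $a+b=0$ and $2^{\phi(t)}\mid b$. Finally
$\chi(c)=a-b=-2b$.
\end{proof}

\subsection*{The computation}
Assume first that $\beta\ge2$. Let $\delta=\alpha-\beta$, which is $0$
for odd $d$ and $1$ for even $d$. Put $s=2\beta-2-\varepsilon\ge2$, so
that \eqref{eq:m} reads $m=4n-s-2\delta$. Put $j=s-2\delta\ge0$, and
choose $t$ and $k$ as follows:
\begin{equation}\label{eq:cases}
\begin{array}{c|cccc}
\beta&4q+1&4q+2&4q+3&4q+4\\ \hline
s&8q&8q+2&8q+3&8q+4\\
t&8q&8q+1&8q+2&8q+4\\
k&2\delta+1&2\delta&2\delta&2\delta+1
\end{array}
\end{equation}
In every column $j+k=t+1$ and $\phi(t)=\beta-1$. In the first column
$q\ge1$.

Embed $Y$ in $\R^N$, with $N$ a large multiple of $8$. Identify the
normal bundle $\pi:\nu\to Y$ with an open tubular neighbourhood.
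Consider the $G$-bundle
\[
B=B_+\oplus B_-,\qquad B_+=\nu\oplus S^{\oplus\delta},\qquad
B_-=E\oplus j\sigma ,
\]
on whose two summands $g$ acts by $+1$ and $-1$. Their ranks are
$N-D+4\delta$ and $D-4\delta$, so $B$ has rank $N$. By
\eqref{eq:classes}, $w_2(B)\equiv(d+\delta+1)c_1\equiv0$, so $B$ is
spin. The rank of $B_-$ is divisible by four, so its Clifford volume
element has square $+1$. This element lifts the action of $g$ to the
real half-spinor bundles $\Delta^\pm(B)$. Clifford multiplication
$\Delta^+\to\Delta^-$ is invertible off the zero section and defines a
class
\[
U\in KO_G(B)
\]
whose underlying class on each fibre is the Bott generator
\cite{ABS,Atiyah}. Restrict $U$ to the subbundle $\nu\times j\sigma$,
and extend by zero along $\nu\subset\R^N$. Call the result
$c\in KO_G(\R^N\times j\sigma)$.

\begin{proposition}\label{prop:trace}
The integer $\chi(c)$ is an odd multiple of $2^{\beta-1}$.
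\end{proposition}

\begin{proof}
The Bott generator of $KO(\R^N)$ has Chern character of integral
$\pm1$. Hence $\chi(c)=\pm\int_\nu\ch_g(U|_\nu)$, where $\ch_g$ is the
Chern character of the complexification, weighted by the eigenvalues of
$g$. The character of $\Delta^+-\Delta^-$ is $\prod2\sinh(y_i/2)$. Up to
an overall sign, the action of $g$ changes the factors belonging to
$B_-$ into $2\cosh(y_i/2)$; compare \cite{AS}. The factors belonging to
$\nu$ contribute its Thom class times $\hat A(\nu)^{-1}=\hat A(Y)$.
Therefore
\[
\chi(c)=\pm2^{(D-4\delta)/2}\int_Y\hat A(Y)\,C(E)\,
\Bigl(4\sinh\frac{\xi_1}2\sinh\frac{\xi_2}2\Bigr)^{\delta}.
\]
Let $n'=n-\delta$, an even number with $\alpha(n')=\beta$. By
\eqref{eq:classes} and Lemma~\ref{lem:number} of
Appendix~\ref{app:number}, the integral is $I(n',n'/2)$, which has
$2$-adic valuation $\beta+1-2n'$. Since $(D-4\delta)/2=2n'-2$, the
valuation of $\chi(c)$ is $\beta-1$.
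\end{proof}

\begin{proposition}\label{prop:vanish}
The class $c$ pulls back to zero on $\R^N\times j\sigma\times\Sigma_k$.
\end{proposition}

\begin{proof}
Take $\psi$ from Proposition~\ref{prop:section}, restricted to
$Y\times\Sigma_k$. The maps
\[
f_\lambda:\nu\times j\sigma\times\Sigma_k\to B,\qquad
f_\lambda(z,w,p)=\bigl(z,\ \lambda\,\psi(\pi z,p),\ w\bigr),\qquad0\le\lambda\le1,
\]
form a proper equivariant homotopy. The pullback of $c$ is the extension
by zero of $f_0^*U=f_1^*U$. The class $f_1^*U$ is represented by a
bundle map that is invertible outside the compact set
\[
Z=\{(z,w,p):\ z=0,\ w=0,\ \psi(\pi z,p)=0\}.
\]
If $k=2\delta$, then $Z$ is empty and we are done.

Let $k=2\delta+1$. By \eqref{eq:cases}, $t$ is then a positive multiple
of four. Let $O\cong\R^{k-1}$ be the open hemisphere of $\Sigma_k$ about
$p_0$. The set $Z$ lies in $\nu|_\Omega\times j\sigma\times(O\cup-O)$,
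and $g$ exchanges the two components of this open set. So $f_1^*U$ is
the extension by zero of a class
\[
u\in KO(\nu|_\Omega\times\R^j\times O)=KO(\R^{N+t})\cong\Z .
\]
Trivialize $B$ and its spin structure over $\Omega$. Then $u$ is the
pullback of the Bott generator by a map $\R^{N+t}\to\R^N$ with compact
zero set. Equivalently, it is the pullback of that generator by the
associated map of spheres $S^{N+t}\to S^N$. Pulling back the generator
is a homomorphism $\pi_{N+t}(S^N)\to\Z$. Its source is finite, since
$0<t<N-1$ \cite{Serre}. Hence $u=0$.
\end{proof}

Proposition~\ref{prop:vanish} and Lemma~\ref{lem:div} show that
$2^{\phi(t)+1}=2^\beta$ divides $\chi(c)$. This contradicts
Proposition~\ref{prop:trace}, and proves Theorem~\ref{thm:main} for
$\beta\ge2$.

\subsection*{The case $\beta=1$}
Here $\alpha=2$ and $m=4n-2$, so $E$ has rank $D-2$. We use the
following form of Mayer's integrality theorem \cite{Mayer}, a special
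case of the index theorem \cite{AS}. Let $E$ be an oriented bundle of
rank $2r$ on a closed oriented even-dimensional manifold $Y$. If
$z\in H^2(Y;\Z)$ reduces to $w_2(TY)+w_2(E)$, then
\[
\frac12\int_Y\hat A(Y)\,e^{z/2}
\Bigl(2^rC(E)+e(E)\prod_i\frac{\sinh(y_i/2)}{y_i/2}\Bigr)\in\Z .
\]
Proposition~\ref{prop:section}, applied with $\delta=0$, gives a section
of $E$ whose zeros lie in $\Omega$. So the Euler class $e(E)$ comes from
$H^{D-2}_c(\R^D)=0$, and vanishes. By \eqref{eq:classes} we may take
$z=-nc_1$. As $r=2n-3$, the number $2^{2n-4}I(n,0)$ must be an integer.
By Lemma~\ref{lem:number} its $2$-adic valuation is $\alpha-3=-1$; for
eighteen vectors in $\C^6$ it equals $\pm63/2$. This contradiction
completes the proof of Theorem~\ref{thm:main}. \qed

\medskip
Corollary~\ref{cor:exact} follows from Theorem~\ref{thm:main} and
Proposition~\ref{prop:frames} below, together with \cite{CEHV} when
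$\alpha=1$.

\appendix

\section{The characteristic number}\label{app:number}

Let $n=d-1\ge2$. On the Grassmannian $Y$ put
\[
\kappa=\hat A(Y)\sech\frac{\xi_1-\xi_2}{2},\qquad
I(n,\ell)=\int_Y\kappa\,e^{(\ell-n/2)c_1}.
\]

\begin{lemma}\label{lem:number}
For an integer $0\le\ell<n$ we have
$I(n,\ell)=\pm2\binom{\ell-1/2}{n}$, and this number has $2$-adic
valuation $\alpha(n)+1-2n$. If $n$ is odd, then
\[
\int_Y\kappa\cdot4\sinh\frac{\xi_1}2\sinh\frac{\xi_2}2
=I\Bigl(n-1,\frac{n-1}2\Bigr).
\]
\end{lemma}

\begin{proof}
For a symmetric power series $P$, the integral $\int_YP$ is the
coefficient of $\xi_1^n\xi_2^n$ in $-\frac12(\xi_1-\xi_2)^2P$, as one
checks on Schur polynomials. From
$TY\oplus\End(S)\cong(S^*)^{\oplus d}$ we get
\[
\hat A(Y)=\Bigl(\frac{\xi_1}{2\sinh(\xi_1/2)}\Bigr)^{d}
\Bigl(\frac{\xi_2}{2\sinh(\xi_2/2)}\Bigr)^{d}
\Bigl(\frac{2\sinh((\xi_1-\xi_2)/2)}{\xi_1-\xi_2}\Bigr)^{2}.
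\]
Hence
\[
\int_Y\kappa P=-2\Res_{\xi_1=\xi_2=0}
\frac{\sinh^2\frac{\xi_1-\xi_2}2\,\sech\frac{\xi_1-\xi_2}2\;P}
{\bigl(4\sinh\frac{\xi_1}2\sinh\frac{\xi_2}2\bigr)^{d}}\,d\xi_1\,d\xi_2 .
\]
The second assertion follows by cancelling one factor of the
denominator.

For the first, substitute $u=e^{\xi_1}$ and $v=e^{\xi_2}$:
\[
I(n,\ell)=-\Res_{u=v=1}
\frac{(uv)^{\ell-1}(u-v)^2}{(u+v)(u-1)^d(v-1)^d}\,du\,dv .
\]
Write $(u-v)^2=(u+v)^2-4uv$. The first term contributes
$-2\binom{\ell}{n}\binom{\ell-1}{n}=0$. In the second term, the only
poles in $v$ are $1$ and $-u$, and the residues there sum to zero. With
$w=u^2$ this gives
\[
I(n,\ell)=\pm4\Res_{u=1}\frac{u^{2\ell}\,du}{(u^2-1)^d}
=\pm2\Res_{w=1}\frac{w^{\ell-1/2}\,dw}{(w-1)^d}
=\pm2\binom{\ell-1/2}{n}.
\]
The binomial coefficient is an odd integer divided by $2^nn!$, and $n!$
has $2$-adic valuation $n-\alpha(n)$.
\end{proof}

\section{The comparison frames}\label{app:frames}

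This appendix supplies the upper bound in Corollary~\ref{cor:exact}. It
is not used in the proof of Theorem~\ref{thm:main}. As in \cite{BH,Kim},
signals are polynomials $f$ of degree at most $n$, and the first
measurements are values on the real line. The factorization $f=hu$ below
is the normal form used in \cite{Kim}. The passage to rank one is a
limiting argument of the type familiar from border rank.

\begin{proposition}\label{prop:frames}
For every $d\ge2$ we have $m_\C(d)\le4d-3-\alpha$.
\end{proposition}

\begin{proof}
Call a list of Hermitian forms \emph{good} if, as linear functionals on
Hermitian matrices, they have no common nonzero zero of rank at most
two. Goodness depends only on the real span of the list. By compactness
it survives small perturbations. It suffices to find a good list of
$4d-3-\alpha$ forms of the shape $|\langle a,\cdot\rangle|^2$.

\emph{A good list.} Let $n_j=\lfloor n/2^j\rfloor$. Define polynomials
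$f_j$ with values in $\C^{2^j}$ by $f_0=f$ and
\[
f_{j+1}=(P,R),\qquad\text{where }f_j(t)=P(t^2-2)+tR(t^2-2).
\]
Then $\deg f_j\le n_j$. For real $w$ consider the Hermitian form
\[
L_{j,w}(f)=\im\langle f_j(w),f_j(-w)\rangle .
\]
It is an odd polynomial in $w$ of degree at most $2n_j$. So the forms at
any $n_j$ distinct positive points span all the $L_{j,w}$; call them the
forms of level $j$. Take the forms of every level, together with the
forms $|f(t)|^2$ at $2n+1$ distinct real points. The latter span
$|f(t)|^2$ for every real $t$. The length of the list is
\[
2n+1+\sum_{j\ge0}n_j=4n+1-\alpha=4d-3-\alpha .
\]

The forms $|f(t)|^2$ detect every nonzero semidefinite matrix. It
remains to treat nonzero polynomials $f,g$ on which all the forms agree.
Let ${}^\#$ denote conjugation of coefficients. Then $ff^\#=gg^\#$.
Dividing out $h=\gcd(f,g)$ and changing the phase of $g$, we get $f=hu$
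and $g=hu^\#$, with $u$ and $u^\#$ coprime.

Suppose inductively that $f_j=u_jh_j$ and $g_j=u_j^\#h_j$, where $u_j$
is a scalar polynomial coprime to $u_j^\#$; for $j=0$ take $u_0=u$. Then
\[
0=L_{j,w}(f)-L_{j,w}(g)
=2\im\bigl(u_j^\#(w)u_j(-w)\bigr)\,\re\langle h_j(w),h_j(-w)\rangle .
\]
The last factor is a nonzero polynomial: its leading coefficient is, up
to sign, the squared norm of the leading coefficient of $h_j$. Hence
$u_j^\#(w)u_j(-w)=u_j(w)u_j^\#(-w)$. By coprimality $u_j$ is even or
odd. It is not odd, since $u_j$ and $u_j^\#$ would then share the root
$0$. So $u_j(t)=u_{j+1}(t^2-2)$, and the induction continues. Thus
$\deg u$ is divisible by every power of two, so $u$ is constant and $g$
is a unimodular multiple of $f$. The list is good.

\emph{Passing to rank one.} Say that a form has \emph{type $(j,w)$} if
it equals $\re\langle f_j(w),q(f)\rangle$ for some complex-linear map
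$q$. The form $L_{j,w}=-L_{j,-w}$ has both types $(j,w)$ and $(j,-w)$.
If $j\ge1$ and $w=t^2-2$ with $t>0$, then $f_j(w)$ is a linear function
of $f_{j-1}(t)$ and $f_{j-1}(-t)$. So each form $M$ of type $(j,w)$ is a
sum $M_++M_-$ of forms of types $(j-1,t)$ and $(j-1,-t)$.

We show by descending induction on $j$ that the forms of levels $\ge j$
can be replaced, keeping the list good, by equally many forms of types
$(j,w)$ with distinct $w\in(-2,2)$. For large $j$ there is nothing to
replace. Suppose the claim holds for some $j\ge1$. The number of forms
concerned is $\sum_{i\ge j}n_i\le n_{j-1}$. We may therefore take the
forms of level $j-1$ at distinct points of $(0,2)$ that include all the
numbers $t=\sqrt{w+2}$. For each form $M$ of type $(j,w)$, make the
replacement
\[
(L_{j-1,t},\ M)\ \longmapsto\ (L_{j-1,t}+\eta M_+,\ \ L_{j-1,t}-\eta M_-).
\]
The new pair has the same span as $(L_{j-1,t}+\eta M_+,\,M)$, so the
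list stays good for small $\eta\neq0$. The new forms have types
$(j-1,t)$ and $(j-1,-t)$. Each unused form of level $j-1$ already has
the required type. This proves the claim for $j-1$.

At $j=0$, every form other than the $2n+1$ squares is
$\re(\overline{f(t)}\,q(f))$ for some real $t$ and linear functional
$q$. Replace it by $|f(t)+\eta q(f)|^2$. Modulo the squares, this is
$2\eta$ times $\re(\overline{f(t)}\,q(f))+\frac\eta2|q(f)|^2$. So the
list is still good for small $\eta\ne0$, and all its members now have
the required shape.
\end{proof}

\end{document}
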